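# The Exact Cost of Re-solving at Geometric Times in Online Function Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang et al. accelerate their learning algorithm for serverless function placement by solving its linear program only at the times $\lceil\rho^n\rceil$. We determine what this acceleration costs, under the best possible choice of the program's objective. If the horizon $T$ is unknown, the optimal regret on a generic instance, in the limsup sense, is

$$\frac{\Gamma\ln\rho}{2}\cdot\frac{T}{\ln T\cdot\ln\ln T\cdot\ln\ln\ln T\cdots}.$$

Here $\Gamma$ is the smallest total suboptimality of a set of vertices that certifies the optimal placement. We prove the lower bound and give an algorithm that attains it. If $T$ is known, regret $O(\sqrt{T\ln T})$ becomes possible, but the optimal prefactor is $\rho^{(1/2+o(1))NM}$ for $N$ nodes and $M$ classes of functions.

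## I. Introduction

A serverless platform must assign each incoming function to a node, without knowing the costs or the resource demands in advance. Huang, Combes, Araldo, Castel-Taleb and Jouaber [1] learn such an assignment by solving, in every time slot, a linear program (LP) built from confidence bounds. They give a regret bound of $O(NM\sqrt{T\ln T})$. They also propose a *fast algorithm*, which solves the LP only at the times $\lceil\rho^n\rceil$, for some $\rho>1$. Their proof does not cover this version.

Geometric update times are usually harmless in bandit problems. An LP, however, returns a vertex, and a vertex typically uses few of the (node, class) pairs. To observe another pair, the learner must move to another vertex and stay there for a constant fraction of the elapsed time. We therefore ask: *how well can one learn by solving the placement LP at geometric times, if the objective may be chosen in any way?*

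*Our Contribution.* We answer this question with and without knowledge of the horizon.

- Without the horizon, we find the optimal rate and its exact instance-dependent constant. The constant solves a covering problem and involves no relative entropy.
- The constant of the fast algorithm is at least twice the optimal one. When $\Gamma>0$, its regret along the sample path is almost surely linear at infinitely many times.
- With the horizon, the minimax regret lies between $\rho^{(N-2)M/2}\sqrt T$ and $\rho^{(N-1)M/2}\sqrt{T\ln T}$, up to factors polynomial in the system parameters. A single capacity constraint suffices to put the product $NM$ in the exponent.

Section II discusses earlier work, and Section III defines the problem. Section IV describes two algorithms. Section V states and proves the guarantees, and Section VI concludes.

## II. Related Work

The closest model is that of bandits with lock-up periods [2], where one arm must be kept throughout each period. That work proves regret $O(\ln T+L_{\max})$, with $L_{\max}$ the longest period, and reduces it by using the empirically best arm in long periods. In our setting $L_{\max}$ is of order $T$. With one class and no capacity constraints, our Theorems 1 and 2 give the exact horizon-free regret of that model for geometric periods.

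Batched bandit algorithms [3]–[5] need few updates, but they sample several arms within a batch. The same holds for the recent stochastic bounds under imposed update times in [6]. The bound in [6] for one arm per batch concerns adversarial losses, and it is linear in $T$ for geometric batches. Bandits with per-round constraints are treated in [7], with no restriction to vertices. Doubling tricks preserve $\sqrt T$ regret in ordinary bandits [8]; our results show that no such conversion exists here.

We borrow several ideas. The lower bounds use a change of measure, as in [9], and $\Gamma$ plays the role of the Graves–Lai constant [10]. Guessing an optimum and then verifying it appears in [11]. Our second algorithm is related to elimination [12], and its analysis bounds estimation errors by a fraction of the suboptimality, as in [13]. The product of iterated logarithms is familiar from universal codes for the integers [14].

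## III. Model and objectives

### A. Model

We use the model of [1]. There are $N$ nodes, $M$ classes and $K$ resources. Node $i<N$ has a known capacity $\beta_{ik}>0$ for resource $k$. Node $N$ stands for rejection: it has no capacity constraint and a known cost of $1$. Let $E=[N-1]\times[M]$ be the set of *pairs*, and let $d=|E|$.

Time slots are i.i.d. In slot $t$, a function of class $j(t)=j$ arrives with probability $\lambda_j$, where $\sum_j\lambda_j\le1$. The demands $A_{ijk}(t)\in[0,1]$ and costs $C_{ij}(t)\in[0,1]$ are independent of $j(t)$. The learner observes the demands of the arriving function at all nodes, and its cost only at the chosen node $i(t)$. For $e=(i,j)\in E$, set

$$c_e=\mathbb E\,C_e(t),\qquad \theta_e=\lambda_j(1-c_e),\qquad \kappa_{ijk}=\lambda_j\,\mathbb E A_{ijk}(t)/\beta_{ik}.$$

A policy $p\in\mathbb R^E$ sends class $j$ to node $i<N$ with probability $p_{ij}$, and rejects it otherwise. Its mean cost is $\sum_j\lambda_j-\theta\cdot p$. The feasible policies form the polytope

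$$P=P(\kappa)=\Big\{p\ge0:\ \sum_{i<N}p_{ij}\le1\ \ \forall j,\quad \sum_j\kappa_{ijk}p_{ij}\le1\ \ \forall i<N,\ \forall k\Big\}.$$

Let $p^\star$ be a vertex maximizing $\theta\cdot p$ on $P$. The *gap* of a policy is $\Delta(p)=\theta\cdot(p^\star-p)\in[-1,1]$. If $\hat p(t)$ is the policy used in slot $t$, the regret is $R(T)=\sum_{t\le T}\mathbb E\Delta(\hat p(t))$.

### B. Vertex algorithms

Let $1=t_1<t_2<\cdots$ be the distinct values of $\lceil\rho^n\rceil$, $n\ge0$. *Epoch* $m$ consists of the $L_m=t_{m+1}-t_m$ slots starting at $t_m$. We have $t_{m+1}/t_m\to\rho$ and $t_m\asymp L_m\asymp\rho^m$, with constants depending only on $\rho$.

Let $\hat\lambda(t)$ and $\hat\kappa(t)$ be the empirical means over the first $t-1$ slots. Define

$$\kappa^+_{ijk}(t)=\hat\kappa_{ijk}(t)+\beta_{ik}^{-1}\sqrt{\ln t/(2(t-1))},\qquad P_m=P(\kappa^+(t_m)),$$

with $\kappa^+_{ijk}(1)=1/\beta_{ik}$. Put $H=2NMK+2M/\min\beta_{ik}$ and $\xi_m=H\sqrt{(\ln t_m)/t_m}$. Hoeffding's inequality gives

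$$\mathbb P(\mathfrak G_m)\ge1-H/t_m,\qquad\text{where }\ \mathfrak G_m=\{\kappa\le\kappa^+(t_m)\le\kappa+\xi_m/M\}.\tag{1}$$

Any nonnegative bound computed from the arrivals and demands and satisfying (1) would do. In particular, the KL bound of [1], applied to demands scaled to $[0,1]$, satisfies (1) with a larger $H$. On $\mathfrak G_m$,

$$(1+\xi_m)^{-1}P\subseteq P_m\subseteq P.\tag{2}$$

A **vertex algorithm** chooses at time $t_m$ a vertex $p^m$ of $P_m$ and uses it throughout epoch $m$. The choice may depend on all past observations and on internal randomness. Equivalently, the algorithm solves the LP over $P_m$ with an objective of its choice. It is *horizon-free* if it does not use $T$.

The fast algorithm of [1], with ties broken at a vertex, is the horizon-free vertex algorithm that maximizes $\sum_{e=(i,j)}\lambda_j^-(1-c_e^-)p_e$. Here

$$c^-_e(t)=\min\{x\in[0,1]:\ n_e(t)\,\mathrm{kl}(\hat c_e(t),x)\le\ln t\},$$

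where $\hat c_e(t)$ is the mean of the $n_e(t)$ costs observed for $e$, and $\mathrm{kl}$ is the Bernoulli relative entropy. The analogous bound $\lambda^-(t)$ tends to $\lambda$ almost surely.

By (1) and (2), every vertex algorithm is feasible with high probability, as required in [1]. Moreover, gaps can be negative only outside $\mathfrak G_m$. Hence, for every epoch $m$ completed by time $T$,

$$R(T)\ge L_m\,\mathbb E\max(\Delta(p^m),0)-O_\rho(H\ln 2T).\tag{3}$$

### C. Certificates

For $S\subseteq E$, let $\theta^S_{ij}=\theta_{ij}$ on $S$ and $\theta^S_{ij}=\lambda_j$ outside $S$. This is the objective obtained by giving zero cost to all pairs outside $S$.

A set $F$ of vertices of $P$ is a **certificate** if it contains $p^\star$ and

$$p^\star\text{ maximizes }\theta^{S}\cdot p\text{ on }P,\qquad\text{where }S=S(F)=\bigcup_{v\in F}\operatorname{supp}v.$$

In words, the costs revealed by $F$ prove that $p^\star$ is optimal. We define

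$$\Gamma=\min\Big\{\sum_{v\in F}\Delta(v):\ F\text{ is a certificate}\Big\}.$$

The set of all vertices is a certificate. Some cheapest certificate has at most $d+1$ elements, since it suffices to keep $p^\star$ and one vertex for each covered pair.

An instance is **regular** if the following two conditions hold.

- (R1) Exactly $d$ of the inequalities defining $P$ are tight at each vertex.
- (R2) For each $S\supseteq\operatorname{supp}p^\star$, if $p^\star$ maximizes $\theta^S\cdot p$ on $P$, then it is the only maximizer.

Taking $S=E$ shows that $p^\star$ is then unique. Lebesgue almost every $(\lambda,c,\kappa)$ is regular. For (R1), add the capacity constraints one at a time to the product of simplices: almost every new hyperplane misses the existing vertices. For (R2), if $v\neq v'$ are vertices and $\operatorname{supp}v\subseteq S$, then $\theta^S\cdot(v-v')$ is a nonzero polynomial in $(\lambda,c)$.

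*Example.* Suppose that $\sum_j\kappa_{ijk}<1$ for all $i,k$, that all $\lambda_j>0$ and $c_e\in(0,1)$, and that each class has a unique cheapest node. The instance is regular, the vertices are the deterministic assignments, and a certificate must cover $E$. It is optimal to move one class at a time, so

$$\Gamma=\sum_j\lambda_j\sum_{i<N}\big(c_{ij}-\min_{i'}c_{i'j}\big).$$

This is positive as soon as $N\ge3$.

### D. The rate

Let $\Lambda(t)=1$ on $[1,\mathrm e]$ and $\Lambda(t)=\ln t\cdot\Lambda(\ln t)$ for $t\ge\mathrm e$. Thus $\Lambda(t)$ is the product of those iterated logarithms of $t$ that exceed $1$. Define

$$\sigma(t)=\int_1^t\frac{du}{u\Lambda(u)},\qquad \mathcal L=\limsup_{T\to\infty}\frac{R(T)\Lambda(T)}{T}.$$

Substituting $\ln u$ gives $\sigma(t)=1+\sigma(\ln t)$ for $t\ge\mathrm e$, so $\sigma$ is a continuous version of $\log^*$.

A horizon-free algorithm is *uniformly good* if, on every instance, there is an $\epsilon>0$ such that $R(T)\le T/(\ln T)^\epsilon$ for all large $T$. As in [9], some such condition is needed to exclude algorithms that simply guess $p^\star$.

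## IV. Proposed algorithms

Both algorithms use the statistics

$$Y^m_e=\frac1{L_m}\sum_{t=t_m}^{t_{m+1}-1}\mathbf 1\{(i(t),j(t))=e\}\,(1-C_e(t)).$$

Conditionally on the past and on $p^m$, Hoeffding's inequality gives

$$\mathbb P(|Y^m_e-p^m_e\theta_e|>x)\le2\exp(-2L_mx^2).\tag{4}$$

### A. Audit algorithm (unknown horizon)

A *basis* $B$ is a set of $d$ of the defining inequalities. It is *feasible* for $\kappa'$ if making these inequalities tight determines a unique point, and this point lies in $P(\kappa')$. We call the point $v_B(\kappa')$, and set $v_B(\kappa')=0$ if $B$ is not feasible. To *play* $B$ in epoch $m$ means to use the vertex $v_B(\kappa^+(t_m))$.

A *sweep* takes $d$ epochs, one for each pair. In the epoch $l$ assigned to $e$, it uses the vertex of $P_l$ with support $\{e\}$, and then sets $\hat\theta_e=Y^l_e/p^l_e$.

The schedule is random. Let

$$\phi=\sigma/2+\sqrt\sigma,\qquad\delta_m=\phi(t_m)-\phi(t_{m-1}),$$

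and choose $m_0$ such that $\delta_m<1/(6d+6)$ for all $m\ge m_0$. Draw $U$ uniformly in $[0,1)$. An epoch $m\ge m_0$ is a *tick* if $(\phi(t_{m-1}),\phi(t_m)]$ meets $U+\frac13\mathbb Z$. It is a *main tick* if this interval meets $U+\mathbb Z$. These events have probabilities $3\delta_m$ and $\delta_m$, and ticks are more than $2d+1$ epochs apart.

> **Audit algorithm.** Set $\hat\theta=0$, and use $p=0$ until the first main tick. At the $r$-th main tick, which starts at time $s$, do the following.
>
> 1. *Audit.* With $(\hat\theta,\hat\lambda(s),\kappa^+(s))$ in place of $(\theta,\lambda,\kappa)$, compute an optimal basis $\hat B$ and a cheapest certificate with at most $d+1$ elements. List one basis per element, and pad the list to length $d+1$ with copies of $\hat B$. Play the list in uniformly random order, one basis per epoch.
> 2. *Test.* Let $\mathcal R$ be the set of $(\theta',\kappa')$, with $\theta'\in[0,1]^E$ and $\kappa'\ge0$, such that for all $e=(i,j)$ and all epochs $l$ of Step 1,
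> $$\|\kappa'-\hat\kappa(s)\|_\infty\le s^{-1/4},\qquad\theta'_e\le\hat\lambda_j(s)+s^{-1/4},\qquad|p^l_e\theta'_e-Y^l_e|\le s^{-1/4}.$$
> The test passes if $v_{\hat B}(\kappa')$ maximizes $\theta'\cdot p$ on $P(\kappa')$ for all $(\theta',\kappa')\in\mathcal R$.
> 3. *Trust.* If the test passes, then with probability $1-1/r$ play $\hat B$ until the next main tick.
> 4. *Fallback.* In all other cases, sweep now, and again at each tick before the next main tick. Between sweeps, use a vertex maximizing $\hat\theta\cdot p$ on $P_m$.

About two exponentiations of time separate consecutive audits. The offset $U$ spreads their expected cost evenly over time.

### B. Cyclic algorithm (known horizon)

For the epochs with $t_m\le T$, define

$$w_m=\sqrt{\frac{\ln T}{L_m}},\qquad b_m=Q_0H\sqrt{\frac{\ln T}{t_m}},\qquad z_m=d\,b_{m-d},\qquad\alpha_m=\frac{t_m^{1/4}}{2\sum_{l:\,t_l\le T}t_l^{1/4}}.$$

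Here $Q_0=Q_0(\rho)$ is large enough that $b_m\ge2w_m+2\xi_m$. Let $m_1$ be the first epoch with $t_{m_1}\ge\rho^{-d/2}\sqrt T$.

> **Cyclic algorithm.** Set $I_e=[0,1]$ for all $e$, and use $p=0$ before epoch $m_1$. In each epoch $m\ge m_1$, designate the next pair $e$ in cyclic order and do the following.
>
> 1. Let $\hat\theta$ be the vector of midpoints of the intervals, and let $\hat\Delta(v)=\max_{q\in P_m}\hat\theta\cdot(q-v)$.
> 2. Call a vertex $v$ of $P_m$ *admissible* if $m<m_1+d$ or $\hat\Delta(v)\le3z_m/\alpha_m$.
> 3. Use an admissible vertex $p^m$ with the largest coordinate $e$.
> 4. If $p^m_e>0$, intersect $I_e$ with $[(Y^m_e-w_m)/p^m_e,\ (Y^m_e+w_m)/p^m_e]$, unless the result is empty.

These algorithms serve to establish the optimal regret, and we do not claim that they run in polynomial time. In the audit algorithm, the expensive Steps 1 and 2 occur only $O(\log^*T)$ times.

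## V. Algorithm Analysis

### A. Theoretical Performance Guarantees

**Theorem 1 (lower bounds).** *On every regular instance:*

*(a) every uniformly good vertex algorithm has $\mathcal L\ge\frac12\Gamma\ln\rho$;*

*(b) the fast algorithm has $\mathcal L\ge\Gamma\ln\rho$.*

*In both cases, if $\Gamma>0$, then $\limsup_T\frac1T\sum_{t\le T}\Delta(\hat p(t))>0$ almost surely.*

**Theorem 2 (matching upper bound).** *The audit algorithm satisfies $R(T)\le Q\,T/\Lambda(T)$ on all instances, where $Q$ depends only on $N,M,K,\beta,\rho$. In particular, it is uniformly good. On every regular instance,*

$$\lim_{T\to\infty}\frac{R(T)\Lambda(T)}{T}=\frac{\Gamma\ln\rho}{2}.$$

For $N\ge3$, it follows that $T/\Lambda(T)$ is also the best worst-case rate among all horizon-free vertex algorithms. Indeed, an algorithm that is not uniformly good has $\mathcal L=\infty$ on some instance.

**Theorem 3 (known horizon).** *There is a constant $Q$, depending only on $\rho$, with the following properties.*

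*(a) For $T\ge3$, the cyclic algorithm satisfies on every instance*

$$R(T)\le Q\,dH\,\rho^{(N-1)M/2}\sqrt{T\ln T}.$$

*(b) Let $D=(N-2)M\ge2$, $\beta_{11}\le1/2$ and $T\ge Q(\rho^{3D}+H^4)$. For every vertex algorithm, even one that knows $T$, there is an instance with*

$$R(T)\ge Q^{-1}D^{-3}\rho^{(N-2)M/2}\sqrt T.$$

These results are consistent with the experiments in [1]. Those experiments add forced exploration to the LP solution, so their policies are not vertices. Theorem 1 shows that, with these update times, some such modification is necessary for a horizon-free guarantee of order $\sqrt{T\ln T}$.

### B. Two lemmas

**Lemma 1.** *Assume (R1). For all $\kappa'$ near $\kappa$, the feasible bases are those of $\kappa$, and they correspond one to one to the vertices of $P(\kappa')$. For each of them, $v_B(\kappa')$ is continuous in $\kappa'$ and has constant support.*

*Proof.* Let $B$ be feasible for $\kappa$. Its linear system is nonsingular, and all other inequalities are strict at $v_B(\kappa)$. Both properties persist near $\kappa$. The support is then determined by the nonnegativity constraints in $B$.

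Conversely, let $B$ be feasible along a sequence $\kappa_n\to\kappa$. Any limit point of $v_B(\kappa_n)$ lies in $P$ and makes $B$ tight. So $B$ is tight on a nonempty face of $P$, hence at a vertex. By (R1), $B$ is the basis of that vertex. ∎

**Lemma 2.** *We have $\ln t\le\Lambda(t)\le\ln t\,(\ln\ln t)^2$ for $t\ge\mathrm e^{\mathrm e}$. Moreover,*

$$\Lambda(t_{m+1})\sim\Lambda(t_m),\qquad\delta_m\sim\frac{\ln\rho}{2\Lambda(t_m)},\qquad\sum_{t\le T}\frac1{\Lambda(t)}\sim\frac T{\Lambda(T)}.$$

*For each fixed $q>1$, $\sigma(x^q)-\sigma(x)=o(\sigma(x)^{-1/2})$ as $x\to\infty$.*

*Proof.* Induction and $(\ln t)^2\le t$ give $\Lambda(t)\le t$. Applying the recursion twice then gives the first claim.

The product $\Lambda(t)$ has at most $\sigma(t)\le1+\ln\ln t$ factors. Each contributes at most $1/\ln t$ to $t\Lambda'(t)/\Lambda(t)$, which therefore tends to $0$. So $\Lambda$ is slowly varying, and the three equivalences follow.

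Finally, $\sigma'(u)\le1/u$ gives

$$\sigma(x^q)-\sigma(x)=\sigma(\ln\ln x+\ln q)-\sigma(\ln\ln x)\le\frac{\ln q}{\ln\ln x},$$

while $\sigma(x)\le2+\ln\ln\ln x$. ∎

### C. Proof of Theorem 1

Fix a regular instance. For large $m$, Lemma 1 applies on $\mathfrak G_m$. On this event, let $V_m$ be the vertex of $P$ with the same basis as $p^m$, so that $V_m$ and $p^m$ have the same support. In all other cases, set $V_m=p^\star$.

On $\mathfrak G_m$ we have $\Delta(p^m)\ge0$ and $\Delta(p^m)=\Delta(V_m)+o(1)$. The nonzero gaps of the vertices of $P$ are bounded away from $0$, so

$$\mathbb E\Delta(p^m)\ge(1-o(1))\,\mathbb E\Delta(V_m)-H/t_m.\tag{5}$$

Given indices $a(m)<m$ tending to infinity, we write

$$F_m=\{p^\star\}\cup\{V_l:\ a(m)<l\le m\}.$$

By (1), with probability $1-o(1)$, all the events $\mathfrak G_l$ with $l>a(m)$ hold.

**Lemma 3.** *If $\sigma(t_m)-\sigma(t_{a(m)})\to h>0$ and $\mathbb P(F_m\text{ is a certificate})\to1$, then $\mathcal L\ge\Gamma\ln\rho/h$.*

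*Proof.* The definition of $\Gamma$ gives $\sum_{a(m)<l\le m}\mathbb E\Delta(V_l)\ge\Gamma-o(1)$. Apply this to the disjoint windows ending at $m,\ a(m),\ a(a(m)),\dots$, down to a fixed large index. There are $(1+o(1))\sigma(t_m)/h$ such windows, so

$$\sum_{l\le m}\mathbb E\Delta(V_l)\ge(\Gamma/h-o(1))\,\sigma(t_m).$$

The sum of $1/t$ over epoch $l$ tends to $\ln\rho$. With $T=t_{m+1}-1$, inequality (5) and summation by parts give

$$\Big(\frac{\Gamma\ln\rho}h-o(1)\Big)\sigma(T)\le\sum_{t\le T}\frac{\mathbb E\Delta(\hat p(t))}t=\frac{R(T)}T+\sum_{t<T}\frac{R(t)}{t(t+1)}.$$

If $\mathcal L<\infty$, the right side is at most $(\mathcal L+o(1))\sigma(T)$, by the definition of $\sigma$. ∎

*Part (a).* Let $a=a(m)$ be the last epoch with $t_a\le\sqrt{\ln\ln t_m}$. By Lemma 2, $\sigma(t_m)-\sigma(t_a)\to2$. Fix a set of vertices $F\ni p^\star$ that is not a certificate, and let $S=S(F)$. There are finitely many such sets, so by Lemma 3 it suffices to prove that $\mathbb P(F_m=F)\to0$. For this it suffices to prove that $\mathbb P(\mathfrak E)\to0$, where

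$$\mathfrak E=\{\mathfrak G_l\text{ holds and }\operatorname{supp}p^l\subseteq S\text{ for all }a<l\le m\}.$$

Build a second instance by multiplying each cost $C_e(t)$ with $e\notin S$ by an independent Bernoulli($\eta$) variable. Its objective $\theta'$ tends to $\theta^S$ as $\eta\to0$. Since $F$ is not a certificate, we can fix $\eta\in(0,1)$ with

$$g=\max_{p\in P}\theta'\cdot p-\theta\cdot p^\star>0.$$

Every $p\in P$ supported in $S$ has $\theta'\cdot p=\theta\cdot p\le\theta\cdot p^\star$. Its gap in the second instance is therefore at least $g$.

Run the algorithm on both instances with the same remaining randomness. With probability at least $\eta^{d\,t_{a+1}}$, independently of the first run, all multipliers before time $t_{a+1}$ equal $1$. If this happens and $\mathfrak E$ occurs in the first run, the two runs coincide through epoch $m$. Hence $\mathbb P'(\mathfrak E)\ge\eta^{d\,t_{a+1}}\mathbb P(\mathfrak E)$.

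In the second instance, (3) and uniform goodness give $\mathbb P'(\mathfrak E)=O((\ln t_m)^{-\epsilon})$ for some $\epsilon>0$. Therefore

$$\mathbb P(\mathfrak E)\le\exp\big(O(\sqrt{\ln\ln t_m})-\epsilon\ln\ln t_m\big)\to0.$$

*Part (b).* Now let $a(m)$ be the last epoch with $t_a\le\sqrt{\ln t_m}$, so that $h=1$. We claim that

$$\mathbb P(F_m\text{ is not a certificate and }V_m=V_{m+1}=p^\star)\to0.\tag{6}$$

We have $\mathrm{kl}(y,x)\le\ln(1/x)$ for $x\le y$. Together with Pinsker's inequality, this gives

$$\hat c_e(t)-\sqrt{\ln t/(2n_e(t))}\ \le\ c_e^-(t)\ \le\ \min\big(\hat c_e(t),\,t^{-1/n_e(t)}\big),$$

and $c_e^-(t)=0$ if $n_e(t)=0$. If $n_e(t)$ stays bounded, then $c^-_e(t)\to0$. Otherwise $\hat c_e(t)\to c_e$ almost surely. In either case $\limsup_tc^-_e(t)\le c_e$.

Fix a non-certificate $F\ni p^\star$, let $S=S(F)$, and consider the event $\{F_m=F,\ V_m=p^\star\}$. Outside an event of probability $o(1)$, the following holds on it at time $t_{m+1}$.

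- Pairs outside $S$ have $O(\sqrt{\ln t_m})$ observations, so $c_e^-=o(1)$.
- Pairs in $S$ have $c_e^-\le c_e+o(1)$.
- Pairs in $\operatorname{supp}p^\star$ have $\lambda_j>0$, by uniqueness of $p^\star$. They received $\Omega(t_m)$ observations in epoch $m$, so $c_e^-=c_e+o(1)$.

Thus the algorithm's objective is at least $\theta^S-o(1)$ in every coordinate, and equals $\theta+o(1)$ on $\operatorname{supp}p^\star$. Some vertex is strictly better than $p^\star$ under $\theta^S$. By Lemma 1, its basis is strictly better than that of $p^\star$ in the LP solved at time $t_{m+1}$. This proves (6).

If $\mathcal L<\infty$, then (3) gives $\mathbb P(V_m\ne p^\star)\to0$. By (6), $F_m$ is then a certificate with probability tending to $1$, and Lemma 3 gives (b).

*The almost sure statement.* If $\Gamma>0$, then $\{p^\star\}$ is not a certificate. In both parts we have thus shown that $\mathbb P(V_l=p^\star\ \forall l>a(m))\to0$. So $V_l\ne p^\star$ infinitely often, almost surely. By (1) and the Borel–Cantelli lemma, $\mathfrak G_l$ holds for all large $l$, and the gaps are then nonnegative. Each late epoch with $V_l\ne p^\star$ adds $\Omega(t_{l+1})$ to the sum of the gaps. ∎

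### D. Proof of Theorem 2

We condition on $U$, which fixes the ticks. All estimates below are uniform in $U$. In Steps 1 to 3 they are also uniform in the instance.

*Step 1: concentration.* For a tick starting at time $s$, let $\mathfrak A(s)$ be the event that

- $\hat\lambda(s)$ and $\hat\kappa(s)$ are within $s^{-1/4}/2$ of $\lambda$ and $\kappa$ in every coordinate, and
- $|Y^l_e-p^l_e\theta_e|\le s^{-1/4}$ for all $e$ and for the $2d+1$ epochs $l$ starting at this tick.

By Hoeffding's inequality and (4), $\mathfrak A(s)$ fails with probability $\exp(-\Omega(\sqrt s))$ for large $s$. On $\mathfrak G_l$, with $l$ large, we have $\kappa^+(t_l)\le H$, so the sweep vertex for $e$ has $p^l_e\ge1/H$. Hence, outside an event of probability $O(1/s)$, a sweep following this tick yields

$$\|\hat\theta-\theta\|_\infty\le Hs^{-1/4}.\tag{7}$$

*Step 2: quiet epochs.* Call an epoch *quiet* if it belongs to neither an audit nor a sweep. Let $t=t_m$ be large. Let $s$ and $s'$ be the starting times of the last main tick and of the last tick up to epoch $m$. By construction, $\phi(t)-\phi(s)<1$ and $\phi(t)-\phi(s')<1/3$. On the other hand, Lemma 2 gives

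$$\phi(t)-\phi\big((\ln\ln t)^4\big)\ge\Big(2-o\big(\sigma(t)^{-1/2}\big)\Big)\Big(\frac12+\frac1{2\sqrt{\sigma(t)}}\Big)>1,$$

and $\phi(t)-\phi((\ln t)^{12})\ge\frac12-o(1)$. Therefore

$$s\ge(\ln\ln t)^4,\qquad s'\ge(\ln t)^{12}.\tag{8}$$

Suppose that epoch $m$ is quiet, and assume $\mathfrak A(s)$ and $\mathfrak G_m$. There are two cases.

- If the last audit ended in trust, then $(\theta,\kappa^+(t))\in\mathcal R$ and the test passed. So $p^m$ maximizes $\theta\cdot p$ on $P_m$, and $\Delta(p^m)\le\xi_m$ by (2).
- Otherwise a sweep followed the tick at $s'$. If it satisfies (7), then $\Delta(p^m)\le\xi_m+2MH(s')^{-1/4}$.

The excluded events have total probability at most $\exp(-\Omega(\sqrt s))+O(1/s')+H/t$. By (8) and Lemma 2,

$$\mathbb E\big[|\Delta(p^m)|\,\mathbf 1\{m\text{ is quiet}\}\big]=O\big((\ln t_m)^{-3}\big)=o\big(1/\Lambda(t_m)\big).\tag{9}$$

*Step 3: the worst case.* Averaging over $U$, epoch $m$ fails to be quiet with probability at most $3\sum_{n=0}^{2d}\delta_{m-n}=O(1/\Lambda(t_m))$. With (9) and Lemma 2, this gives $R(T)\le Q\,T/\Lambda(T)$.

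*Step 4: audits on a regular instance.* Consider the $r$-th main tick, at a time $s\to\infty$. Then $r\to\infty$ as well, uniformly in $U$.

The $n$-th main tick causes a sweep with conditional probability at least $1/n$. For fixed $r_0\ge2$, the probability that no main tick with index in $[r_0,r)$ causes one is therefore at most $(r_0-1)/(r-1)$. By a union bound, all sweeps from the $r_0$-th main tick on satisfy (7), except with probability $O(1/t_{r_0})$. Letting $r\to\infty$ and then $r_0\to\infty$ shows that the estimate $\hat\theta$ used by the audit tends to $\theta$ in probability. Likewise $\hat\lambda(s)\to\lambda$ and $\kappa^+(s)\to\kappa$ in probability.

By (R2), under each $\theta^S$ with $S\supseteq\operatorname{supp}p^\star$, either $p^\star$ is strictly better than every other vertex, or it is strictly worse than one. By Lemma 1, these inequalities and all supports persist under small perturbations. So, with probability $1-o(1)$, $\hat B$ is the basis of $p^\star$, and the same families of bases are certificates for the estimated and the true parameters. There are finitely many families, and their estimated total gaps converge. Hence, with probability $1-o(1)$, the audit selects a certificate $F$ whose true total gap is $\Gamma$.

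Let $S=S(F)$, and assume $\mathfrak A(s)$ and the events $\mathfrak G_l$ of the audit. For each $e\in S$, some audit epoch has $p^l_e$ bounded away from $0$. So, uniformly over $(\theta',\kappa')\in\mathcal R$,

$$\kappa'=\kappa+o(1),\qquad\theta'=\theta+o(1)\text{ on }S,\qquad\theta'\le\theta^S+o(1).$$

By Lemma 1, $\theta'\cdot v_{\hat B}(\kappa')=\theta^S\cdot p^\star+o(1)$. Every other feasible basis $B$ has $\theta'\cdot v_B(\kappa')\le\theta^S\cdot v_B(\kappa)+o(1)$, which is strictly smaller by (R2). The test therefore passes, and the fallback has probability $o(1)$.

*Step 5: the constant.* Since the order is uniformly random, each of the $d+1$ epochs of an audit has expected gap $\Gamma/(d+1)+o(1)$.

Epoch $m$ can belong to a sweep only if one of the epochs $m-2d,\dots,m$ is a tick and the last audit ended in fallback. The first condition depends only on $U$ and has probability $O(1/\Lambda(t_m))$. Given $U$, the second has probability $o(1)$, by (8) and Step 4. Together with (9), this gives

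$$\mathbb E\Delta(p^m)=\sum_{n=0}^d\delta_{m-n}\Big(\frac\Gamma{d+1}+o(1)\Big)+o\Big(\frac1{\Lambda(t_m)}\Big)=\frac{\frac12\Gamma\ln\rho+o(1)}{\Lambda(t_m)}.$$

Summing over time slots with Lemma 2 completes the proof. ∎

### E. Proof of Theorem 3

In this subsection, implicit constants depend only on $\rho$.

*Part (a).* If $T<\rho^d$, then $R(T)\le T\le\rho^{d/2}\sqrt T$, so assume $T\ge\rho^d$. There are $O(\rho^{d/2}\sqrt T)$ slots before epoch $m_1+d$.

Assume that $\mathfrak G_m$ holds for all $m\ge m_1$, and that $|Y^m_e-p^m_e\theta_e|\le w_m$ for the designated pair of every completed epoch $m\ge m_1$. By (1) and (4), this fails with probability $O(H\rho^{d/2}/\sqrt T)$, which contributes $O(H\rho^{d/2}\sqrt T)$ to the regret. Under this assumption, $\theta_e\in I_e$ at all times.

Let $\gamma_m=d^{-1}\sum_{l\le m}\alpha_l\le1/(2d)$. We prove by induction that, after an epoch $m\ge m_1$ with designated pair $e$,

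$$p_e\,|I_e|\le b_m+\gamma_m\Delta(p)\qquad\text{for all }p\in P.\tag{10}$$

First suppose $m\ge m_1+d$. Every pair was designated in one of the previous $d$ epochs, and the intervals only shrink. So at the start of epoch $m$,

$$p_{e'}|I_{e'}|\le b_{m-d}+\gamma_{m-1}\Delta(p)\qquad\text{for all }e'\in E,\ p\in P.\tag{11}$$

Summing over $e'$ gives $|(\hat\theta-\theta)\cdot p|\le z_m+\Delta(p)/2$ on $P$. By (2), $P_m$ is contained in $P$ and contains a policy with gap at most $\xi_m\le z_m/2$. Hence

$$\theta\cdot p^\star-2z_m\le\max_{q\in P_m}\hat\theta\cdot q\le\theta\cdot p^\star+z_m.$$

It follows that every vertex $v$ of $P_m$ satisfies

$$\tfrac12\Delta(v)-3z_m\le\hat\Delta(v)\le\tfrac32\Delta(v)+2z_m.$$

Since $\alpha_m\le1/2$, we obtain

$$\Delta(v)\le9z_m/\alpha_m\ \text{ if $v$ is admissible},\qquad\Delta(v)\ge z_m/\alpha_m\ \text{ otherwise}.\tag{12}$$

An inadmissible vertex thus has $b_{m-d}\le\alpha_m\Delta(v)/d$, and (11) gives $v_e|I_e|\le\gamma_m\Delta(v)$. For $m<m_1+d$ there are no inadmissible vertices.

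For any $m\ge m_1$, an admissible vertex has $v_e\le p^m_e$, so $v_e|I_e|\le2w_m$ after the update. Therefore

$$q_e|I_e|\le2w_m+\gamma_m\Delta(q)$$

holds at every vertex $q$ of $P_m$. Both sides are affine in $q$, so it holds on all of $P_m$. For $p\in P$, apply it to $q=p/(1+\xi_m)$. As $p_e\le q_e+\xi_m$, $|I_e|\le1$ and $\Delta(q)\le\Delta(p)+\xi_m$, we get (10).

By (12), the epochs $m\ge m_1+d$ contribute at most

$$\sum_m\frac{9L_mz_m}{\alpha_m}=O\Big(dH\rho^{d/2}\sqrt{\ln T}\ T^{1/4}\sum_{m:\,t_m\le T}t_m^{1/4}\Big)=O\big(dH\rho^{d/2}\sqrt{T\ln T}\big).$$

This proves (a).

*Part (b).* Take $\lambda_j=1/M$ and $A_{1j1}(t)=\beta_{11}M/(M-\frac12)\le1$ for all $j$, and let all other demands be zero. The only nontrivial capacity constraint is then $\sum_jp_{1j}\le M-\frac12$.

Node 1 has zero cost. The $D$ *overflow pairs* $(i,j)$ with $1<i<N$ have independent Bernoulli($\frac12$) costs. At least half a class must leave node 1, so the optimal cost is $1/(4M)$.

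Let $W$ consist of the last $D-1$ epochs completed by time $T$, and let $s\asymp T\rho^{-D}$ be their starting time. The hypothesis on $T$ gives

$$s=\Omega(T^{2/3}),\qquad s=\Omega(\rho^{D/2}\sqrt T).$$

It also gives $H\le(T/Q)^{1/4}$. So if $Q$ is large, then $\xi_l<1$ for all $l\in W$, and $\mathfrak G=\bigcap_{l\in W}\mathfrak G_l$ has probability at least $3/4$.

On $\mathfrak G$, each $P_l$ with $l\in W$ is a product of simplices cut by a single half-space. Its vertices lie on edges of the product. At such a vertex, at most one class is split, and only between two nodes. Consequently, a vertex that uses two overflow pairs has $p_{1j}=0$ for some $j$. Its cost is at least $1/(2M)$, so its gap is at least $1/(4M)$.

Suppose that, with probability at least $1/4$, the event $\mathfrak G$ holds and such a vertex is used in $W$. Bounding the negative gaps as in (3), we get

$$R(T)\ge\Omega(s/M)-O(H\ln2T).\tag{13}$$

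Otherwise, with probability at least $1/2$, the event $\mathfrak G$ holds and each of the $D-1$ epochs uses at most one overflow pair. So there is a fixed overflow pair $e$ for which

$$\mathfrak E=\mathfrak G\cap\{p^l_e=0\ \ \forall l\in W\}$$

has probability at least $1/(2D)$.

Change the cost of $e$ to Bernoulli($\frac12-\varepsilon$), with $\varepsilon=1/(4\sqrt s)$. The event $\mathfrak E$ depends on the costs $C_e(t)$ only for $t<s$. The Cauchy–Schwarz inequality, applied to the likelihood ratio of these costs, gives

$$\mathbb P(\mathfrak E)^2\le\mathbb P'(\mathfrak E)\,(1-4\varepsilon^2)^{-s}\le\tfrac43\,\mathbb P'(\mathfrak E).$$

In the new instance the optimal cost is $(\frac12-\varepsilon)/(2M)$. Every feasible policy with $p_e=0$ therefore has gap at least $\varepsilon/(2M)$. The last epoch of $W$ has length $\Omega(T)$, so (3) gives

$$R'(T)\ge\Omega\Big(\frac{T}{MD^2\sqrt s}\Big)-O(H\ln2T).\tag{14}$$

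Since $M\le D$, the leading terms of (13) and (14) are both $\Omega(D^{-3}\rho^{D/2}\sqrt T)$. In particular they are $\Omega(\sqrt T)$, uniformly in $D$. For large $Q$ they absorb $H\ln2T\le(T/Q)^{1/4}\ln2T$. ∎

## VI. Conclusion

We have determined the cost of using LP vertices that are updated only at geometric times. Without the horizon, the optimal regret is $\frac12\Gamma\ln\rho\cdot T/\Lambda(T)$, because the learner must pay for a new certificate after every two exponentiations of time. This constant emerges on the scale of $\log^*T$, so it describes a limit rather than practical horizons. Theorem 3 is a finite-time statement: even with the horizon, the regret carries a factor exponential in $NM$. Two questions remain open: whether the optimal constant can be attained in polynomial time, and where the exact exponent lies between $(N-2)M/2$ and $(N-1)M/2$.

## References

[1] W. Huang, R. Combes, A. Araldo, H. Castel-Taleb, and B. Jouaber, "Online learning for function placement in serverless computing," arXiv:2410.13696, 2024.

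[2] J. Komiyama, I. Sato, and H. Nakagawa, "Multi-armed bandit problem with lock-up periods," in *ACML*, 2013.

[3] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Annals of Statistics*, 2016.

[4] Z. Gao, Y. Han, Z. Ren, and Z. Zhou, "Batched multi-armed bandits problem," in *NeurIPS*, 2019.

[5] T. Jin, J. Tang, P. Xu, K. Huang, X. Xiao, and Q. Gu, "Almost optimal anytime algorithm for batched multi-armed bandits," in *ICML*, 2021.

[6] M. Qiao and K. Wu, "Adversarially batched online learning," arXiv:2611.17500, 2026.

[7] A. Pacchiano, M. Ghavamzadeh, and P. Bartlett, "Contextual bandits with stage-wise constraints," arXiv:2401.08016, 2024.

[8] L. Besson and E. Kaufmann, "What doubling tricks can and can't do for multi-armed bandits," arXiv:1803.06971, 2018.

[9] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, 1985.

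[10] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM Journal on Control and Optimization*, 1997.

[11] Z. Karnin, "Verification based solution for structured MAB problems," in *NeurIPS*, 2016.

[12] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *Journal of Machine Learning Research*, 2006.

[13] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire, "Taming the monster: A fast and simple algorithm for contextual bandits," in *ICML*, 2014.

[14] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Transactions on Information Theory*, 1975.
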